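# Lower Bounds for Confounding Robust Policy Learning with Shared Moment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of policy learning in the convex framework of Ishikawa, He and Kanamori, which evaluates all candidate policies over one uncertainty set defined by kernel moment constraints. They prove consistency for a relaxed lower bound and leave open its distance from the sharp bound over a policy class. We characterize this distance by an $L^1$ approximation error. For logistic policies with $d$-dimensional Gaussian contexts, we find the exact power of $d$ that the number of constraints must reach. Our main theorem shows that, for sample sizes $n$ polynomial in $d$, the best regret in the framework is of order $\sqrt{\log d/\log n}$, although other methods attain $\sqrt{d/n}$ on the same distributions. The lower bound allows arbitrary kernels fitted to the contexts and actions, exact or inexact constraints, and arbitrary model selection. For classes of VC dimension $v\ge7$, the best worst-case rate lies between $n^{-1/(v-4)}$ and $n^{-1/(v+2)}$.

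## 1 Introduction

Logged decisions are often the only data from which a policy can be learned. A hospital, for instance, may want to derive a treatment rule from its records, although its physicians acted on signs that they never wrote down. Such unobserved confounders make the value of a policy unidentifiable. The marginal sensitivity model (Tan, 2006) limits their influence, and confounding robust policy learning maximizes the resulting lower bound on the value (Kallus and Zhou, 2021).

Ishikawa, He and Kanamori (2023), hereafter IHK, compute this bound by a convex program over inverse probability weights. The sharp bound requires infinitely many conditional moment constraints (CMC). IHK keep $D$ of them, take the features from kernel principal component analysis (PCA), and select $D$ by cross validation or an information criterion. In policy learning, they use the same set of weights for every policy. We call such an uncertainty set *shared*.

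### 1.1 Motivation

IHK bound the specification error, the gap between the relaxed and sharp bounds, for one policy at a time. In their Section 3.2 they point out that a uniform bound over policies is missing. Their theorem for Vapnik–Chervonenkis (VC) classes therefore gives convergence to the relaxed optimum, and it gives no rate.

One might expect a good kernel and a well-chosen rank to yield the usual $\sqrt{v/n}$ regret for the sharp bound. We show that this is impossible and determine what can be obtained instead.

### 1.2 Contributions

We first characterize the uniform specification error, up to constants, for every policy class and feature space (Theorem 1). For logistic policies and Gaussian contexts, the model of IHK's experiments, we show that polynomial features are asymptotically optimal among all features (Theorem 2).

Our main result concerns finite samples (Theorem 3). With shared kernel constraints, learning a logistic policy to a small constant regret $\varepsilon$ takes $d^{\Theta(1/\varepsilon^2)}$ observations, whereas $O(d/\varepsilon^2)$ suffice without sharing. In our example, every candidate uncertainty set ranks a coin flip above the optimal policy. The proof replaces the solution of the convex program by a low-degree polynomial that remains nearly feasible.

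Finally, we give a rate for VC policy learning in this framework and show that its exponent is $1/(v+O(1))$ (Theorem 4).

The lower bounds hold with known propensities and known constant reward quantiles. They are limits of shared constraints, and do not apply to all estimators.

### 1.3 Related works

Dorn and Guo (2023) obtained sharp bounds by balancing conditional quantiles. Hess et al. (2025) and Jin et al. (2025) prove learning guarantees for sharp bounds using scores built from estimated nuisance functions. These methods do not use a shared uncertainty set. We know of no earlier regret lower bound for such sets.

Barron (1993) and Siegel and Xu (2021) bound linear approximation of ridge functions in $L^2$. Ghorbani et al. (2021) show that, for squared loss, random features and rotation-invariant kernels behave like polynomials of a fixed degree. For input-dependent feature spans, see also arXiv:2612.25634. Our problem leads to $L^1$, where orthogonality alone does not prevent low-dimensional approximation (Malykhin, 2022; Sinai, 2026).

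The $L^1$ approximation degree $\Theta(\varepsilon^{-2})$ of Gaussian halfspaces is known (Diakonikolas et al., 2010, 2021). The latter paper proves a $d^{\Omega(1/\varepsilon^2)}$ statistical query lower bound for agnostic learning and is the closest work to Theorems 2 and 3. We borrow its use of a bounded moment-matching function along a hidden direction. Theorem 2 identifies the exact exponent for arbitrary features. Theorem 3 concerns convex programs that see the entire sample, which statistical query bounds do not cover.

Several other ideas are borrowed. Lemma 4 is a standard low-degree calculation (Kunisky et al., 2019), and low-degree truncation of the solution of a convex program appears in Hopkins et al. (2017). Lemma 3 is a dual form of the complex-analytic arguments of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020). The sparse random class in Theorem 4 follows Ben-David et al. (2002) and Alon et al. (2016).

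### 1.4 Organization of the paper

Section 2 defines the bounds and uncertainty sets. Section 3 states the results, and Section 4 concludes. Appendix A lists notation, and Appendix B contains the proofs.

## 2 Problem Settings

### 2.1 The sharp lower bound

We observe a context $X\sim\mu$, an action $T\in\{0,1\}$ and a reward $Y$. The observational probability of each action is $1/2$ at every context. For a policy $\pi$, write $\pi(x)=\pi(1|x)$ and $r_\pi=2\pi(T|X)Y$.

Fix a sensitivity parameter $\Gamma>1$ and set
$$a=\frac{1+\Gamma^{-1}}2,\qquad b=\frac{1+\Gamma}2,\qquad \tau=\frac1{1+\Gamma}.$$
Then $b\tau=1/2$ and $(b-a)\tau=1-a$. Constants $c,C>0$ may depend on $\Gamma$. In terms of normalized weights $w(y,t,x)$, the sharp bound in Tan's model is
$$V^{\rm CMC}(\pi)=\inf\{\mathbb E[wr_\pi]:\ a\le w\le b,\ \mathbb E[w|T,X]=1\}.$$
The regret in a class $\Pi$ is $\mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi}V^{\rm CMC}(\pi')-V^{\rm CMC}(\pi)$.

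Let $\rho(u)=(1-a)u_++(b-1)u_-$. Convex duality (IHK, Section 3.1) gives
$$V^{\rm CMC}(\pi)=\max_{\eta}\mathbb E[r_\pi-\rho(r_\pi-\eta(T,X))].\tag{1}$$
A maximizer is $\eta_\pi(t,x)=2\pi(t|x)Q(t,x)$, where $Q$ is a conditional $\tau$-quantile of $Y$.

### 2.2 Shared uncertainty sets

Let $S$ be a finite-dimensional space of integrable features $\psi(t,x)$. IHK relax $\mathbb E[w|T,X]=1$ to $\mathbb E[(w-1)\psi]=0$ for $\psi\in S$. The relaxed bound is
$$V^S(\pi)=\max_{\eta\in S}\mathbb E[r_\pi-\rho(r_\pi-\eta)].\tag{2}$$
Their estimator $\hat V^S$ replaces $\mathbb E$ by the average $\hat{\mathbb E}_n$ over $n$ independent observations. We call $(T_i,X_i)_{i\le n}$ the *design*.

Our main lower bound allows more general constraints.

**Definition 1.** A *kernel uncertainty set with $R$ constraints* is a set
$$\mathcal W=\{w\in[a,b]^n:\ \|K_j(w-\mathbf 1)\|_2\le\lambda_j,\ j=1,\dots,R\},$$
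where the $K_j$ are real matrices of any rank and $\lambda_j\ge0$. Its estimator is $\hat V^{\mathcal W}(\pi)=\min_{w\in\mathcal W}\hat{\mathbb E}_n[wr_\pi]$.

**Example 1 (Kernel constraints).** The case $R=1$, $\lambda_1=0$ gives $\hat V^S$ for any $S$. Taking $K_1$ to be the square root of a Gram matrix and $\lambda_1>0$ gives the maximum moment restriction, which IHK suggest as an alternative. Approximate balance of individual features and a Pearson $\chi^2$ budget also have this form.

### 2.3 Distributions and policy classes

Let $\mathcal P_\mu$ be the set of distributions above for which $|Y|\le4$ and $Q(t,x)=t$ is a conditional $\tau$-quantile. On $\mathcal P_\mu$ we have $\eta_\pi(t,x)=2t\pi(x)$, so one known feature evaluates any given policy sharply.

In all our examples, $Y=0$ when $T=0$. Then (1) becomes $V^{\rm CMC}(\pi)=\mathbb E[\pi(X)m(X)]$, where
$$m(x)=1+\mathbb E\big[a(Y-1)_+-b(1-Y)_+\,\big|\,T=1,X=x\big].\tag{3}$$
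Likewise $\hat V^{\mathcal W}(\pi)=\Phi\big((\pi(X_i)Y_i)_i\big)$, where
$$\Phi(y)=\min_{w\in\mathcal W}\frac2n\sum_iT_iw_iy_i.\tag{4}$$
The function $\Phi$ is concave and positively homogeneous. Changing one coordinate by $u$ changes it by at most $2b|u|/n$.

Let $\Pi_d$ consist of the logistic policies $1/(1+e^{-\beta^\top x-\beta_0})$ on $\mathbb R^d$, the halfspace indicators, and the constants $0$ and $1$. With this class we always take $\mu=N(0,I_d)$. The letter $Z$ denotes a standard normal variable.

## 3 Theoretical Analysis

We begin with the population bound, which shows what the features must approximate. We then turn to finite samples, where the features and their number may be chosen from the data.

### 3.1 Uniform specification error

Write $\operatorname{dist}$ for distance in $L^1$, and let $e(S,\Pi)=\sup_{\pi\in\Pi}\operatorname{dist}(\eta_\pi,S)$.

**Theorem 1 (Characterization).** Fix $\mu$ and $S$.

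1. For every $P\in\mathcal P_\mu$ and every policy $\pi$,
$$0\le V^{\rm CMC}(\pi)-V^S(\pi)\le(b-1)\operatorname{dist}(\eta_\pi,S).$$
2. For every policy $\pi^*$, there is $P\in\mathcal P_\mu$ such that
$$V^{\rm CMC}(\pi^*)=\frac{1-a}4\operatorname{dist}(\eta_{\pi^*},S),\qquad V^S(0)=0,$$
and $V^S(\pi)\le-|V^{\rm CMC}(\pi)|$ for all policies $\pi$.

*Proof.* See Appendix B.1.

In part 2, the relaxation certifies no improvement over the policy $0$. If $0\in\Pi$, each maximizer of $V^S$ has sharp value zero. Thus both the uniform specification error and the regret of the relaxed optimum have worst-case order $e(S,\Pi)$.

Since $\eta_\pi(0,x)=0$, the infimum of $e(S,\Pi)$ over $\dim S\le D$ is the Kolmogorov width
$$W_D(\Pi)=\inf_{\dim S'\le D}\ \sup_{\pi\in\Pi}\ \inf_{f\in S'}\|\pi-f\|_{L^1(\mu)}.$$

### 3.2 Number of constraints for logistic policies

Define the one-dimensional approximation error
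$$\mathcal E_k=\sup_{u\in\mathbb R}\ \min_{\deg f\le k}\mathbb E|1_{Z\ge u}-f(Z)|.$$
It has order $k^{-1/2}$; Appendix B.2 includes a short proof of this known fact.

**Theorem 2 (Exact exponent).** Fix $k\ge1$ and let $d\to\infty$. If
$$\binom{d+k}k\le D=o\big((d/\log d)^{k+1}\big),$$
then $W_D(\Pi_d)\to\mathcal E_k$. Consequently, for fixed $\varepsilon\in(0,\mathcal E_1)$, the least $D$ with $W_D(\Pi_d)\le\varepsilon$ is $d^{k(\varepsilon)+o(1)}$, where $k(\varepsilon)=\min\{k:\mathcal E_k\le\varepsilon\}\asymp\varepsilon^{-2}$.

*Proof.* See Appendix B.3.

Polynomials of degree $k$ attain this limit. No features do better until their number is within a polylogarithmic factor of $d^{k+1}$.

### 3.3 Regret of logistic policy learning

The following lemma turns the population bound into a rate.

**Lemma 1.** Let $\Pi$ have VC-subgraph dimension at most $v$, where $v\ge1$, and let $\dim S\le D$. If $\hat\pi$ maximizes $\hat V^S$ over $\Pi$ to within $1/n$, then for every $P\in\mathcal P_\mu$,
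$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le(b-1)e(S,\Pi)+C\sqrt{(D+v)/n}.$$

*Proof.* See Appendix B.4.

Theorem 2 alone does not limit the finite-sample regret. Features fitted to the sample may behave differently from population features, and overfitting may offset the specification error. Our main theorem rules out both possibilities.

**Theorem 3 (Optimal regret with shared constraints).** There are $c,C>0$, depending only on $\Gamma$, with the following property. Fix $\kappa>1$, let $n=\lceil d^\kappa\rceil$ and $\Pi=\Pi_d$, and let $d\to\infty$.

1. With $S=\{tf(x):f\text{ a polynomial of degree}<\kappa\}$, the learner of Lemma 1 satisfies
$$\sup_{P\in\mathcal P_\mu}\mathbb E\,\mathrm{Reg}(\hat\pi)\le C/\sqrt\kappa+o(1).$$
2. Take any rule that maps the design to a list of at most $e^{\sqrt d}$ kernel uncertainty sets, each with at most $\exp((\log d)^{3/2})$ constraints. There are $P_d\in\mathcal P_\mu$ under which, with probability tending to one, every listed $\mathcal W$ and every $\pi\in\Pi_d$ satisfy
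$$\hat V^{\mathcal W}(\pi)\ge\hat V^{\mathcal W}(1/2)\quad\Longrightarrow\quad\mathrm{Reg}(\pi)\ge c/\sqrt\kappa .$$

*Proof.* See Appendix B.5.

The coin flip $1/2$ is a logistic policy, so part 2 applies to every maximizer. It holds simultaneously over the list, so the final set may be selected using the rewards in any way.

In the example, the optimal halfspace is good because rewards are less noisy inside it. An uncertainty set can register this advantage only if its weights can respond to reward noise. We show that such weights can also respond to a hidden pattern near the boundary of the halfspace. This response moves weight across the boundary and erases the advantage.

**Remark 1 (How to avoid the lower bound).** On $\mathcal P_\mu$, the average $\hat{\mathbb E}_n[r_\pi-\rho(r_\pi-\eta_\pi)]$ uses a feature that depends on the policy. It is unbiased for $V^{\rm CMC}(\pi)$ by (1), and it is affine in $\pi$ with bounded coefficients. Maximizing it gives expected regret $O(\sqrt{v/n})$ by the standard VC bound. This is the approach of Hess et al. (2025) and Jin et al. (2025), here with known propensities and quantiles.

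### 3.4 Regret of VC policy learning

We now hold the dimension fixed and consider exact constraints with nested feature spaces, as produced by kernel PCA.

**Theorem 4 (VC classes).** Fix $v\ge7$.

1. For every $\mu$, every $n$ and every class $\Pi$ of VC-subgraph dimension at most $v$, some $S$ gives $\sup_{P\in\mathcal P_\mu}\mathbb E\,\mathrm{Reg}(\hat\pi)\le C_vn^{-1/(v+2)}$.
2. For each sufficiently large $n$, there are $\mu$ and a finite deterministic class $\Pi$ of VC dimension at most $v$ with the following property. For any rule that maps the design to spaces $S_1\subseteq S_2\subseteq\cdots$, there is $P\in\mathcal P_\mu$ under which, with probability at least $3/4$, every maximizer of every $\hat V^{S_j}$ has regret at least $cn^{-1/(v-4)}$.

*Proof.* See Appendix B.6.

## 4 Conclusion

The policy learning guarantee of IHK can be extended to the sharp bound with explicit rates, but these rates are far slower than $\sqrt{v/n}$. For logistic policies and polynomial sample sizes, our bounds match up to a constant. For VC classes, the gap between $v-4$ and $v+2$ remains. Our lower bounds concern box constraints and candidate sets built without the rewards. They do not cover general $f$-divergence budgets or features learned from rewards.

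## Appendix A Notations

| notation | meaning |
|---|---|
| $[a,b]$, $\tau$ | range of the weights and the associated quantile level |
| $V^{\rm CMC}$, $V^S$ | sharp and relaxed population bounds |
| $\hat V^S$, $\hat V^{\mathcal W}$ | empirical bounds |
| $\eta_\pi$ | dual solution $2t\pi(x)$ |
| $m(x)$ | worst-case mean reward of action 1, defined in (3) |
| $\Phi$ | empirical bound as a function of the rewards, defined in (4) |
| $\hat F(I)$ | coefficient of $\sigma^I=\prod_{i\in I}\sigma_i$ in a function $F$ on $\{\pm1\}^n$ |

Norms of functions on $\{\pm1\}^n$ refer to the uniform distribution.

## Appendix B Omitted Proofs

### B.1 Proof of Theorem 1

Part 1 follows from (1) and (2), since $\rho$ is $(b-1)$-Lipschitz.

For part 2, the Hahn–Banach theorem gives $g(t,x)$ with $|g|\le1$, $g\perp S$ and $\mathbb E[g\eta_{\pi^*}]=\operatorname{dist}(\eta_{\pi^*},S)$. Put $g_1=g(1,\cdot)$ and $\alpha=(1-a)/4$. For $T=1$, let $Y=-3+4\alpha g_1(X)$ with probability $\tau/2$, and let $Y=1$ otherwise. Then (3) gives $m=\alpha g_1$, which proves the formula for $V^{\rm CMC}(\pi^*)$. Also $V^S(0)=0$, since $r_0=0$.

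Set $w=1-2\alpha g(0,X)$ when $T=0$. When $T=1$, set
$$w=b\ \text{ if }Y<1,\qquad w=\frac{3/4-2\alpha g_1(X)}{1-\tau/2}\ \text{ if }Y=1.$$
These weights lie in $[a,b]$, because $a(1-\tau/2)=3/4-2\alpha$ and $b(1-\tau/2)\ge3/4+2\alpha$. They satisfy $\mathbb E[w|T,X]=1-2\alpha g$, so they are feasible for $S$. Finally,
$$\mathbb E[wY|T=1,X]=(1-2\alpha g_1)-(1-\alpha g_1)=-m.$$
Hence $V^S(\pi)\le-V^{\rm CMC}(\pi)$ for every $\pi$. Combine this with $V^S\le V^{\rm CMC}$. ∎

### B.2 A moment-matching function

**Lemma 2.** Let $k\ge2$ and $\Delta=1/(4\sqrt k)$. There is $g:\mathbb R\to[-1,1]$, orthogonal under $N(0,1)$ to all polynomials of degree at most $k$, such that
$$\mathbb E[g(Z)1_{Z\ge0}]\ge\Delta/16,\qquad\mathbb E|g(Z)|\le2\Delta.$$

*Proof.* Let
$$g_0(z)=\int_{-1}^1(1-|u|)\sin\frac{(2+u)z}\Delta\,du=\sin\frac{2z}\Delta\left(\frac{\sin(z/2\Delta)}{z/2\Delta}\right)^2.$$
The second form gives $\mathbb E|g_0(Z)|\le\sqrt{2\pi}\Delta$. For $\xi\ge4$,
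$$\mathbb E[1_{Z\ge0}\sin\xi Z]=\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}\int_0^\xi e^{u^2/2}du\ge\frac{0.39}\xi,$$
so $\mathbb E[g_0(Z)1_{Z\ge0}]\ge0.13\Delta$.

The normalized Hermite coefficients of $e^{i\xi z}$ have squared moduli $e^{-\xi^2}\xi^{2j}/j!$. For $\xi\ge4\sqrt k$, their sum over $j\le k$ is at most $(16e^{-15})^k$. If $\deg f\le k$, hypercontractivity gives $\|f\|_4\le3^{k/2}\|f\|_2$, and Hölder's inequality then gives $\|f\|_2\le3^k\|f\|_1$. Therefore
$$|\mathbb E[g_0f]|\le(12e^{-7.5})^k\|f\|_1\le0.001\Delta\|f\|_1.$$
By Hahn–Banach, some $g_1$ with $|g_1|\le0.001\Delta$ has the same inner products with these polynomials as $g_0$. Take $g=(g_0-g_1)/2$. ∎

Lemma 2 gives $\mathcal E_k\ge1/(64\sqrt k)$. For the upper bound, take any $|g|\le1$ orthogonal to degree $k$. Taylor's theorem gives
$$|\mathbb E[g(Z)e^{i\xi Z}]|\le(e|\xi|/\sqrt{k+1})^{k+1}.$$
Apply Esseen's smoothing inequality, with cutoff $\sqrt{k+1}/e$, to the normal law and the law with relative density $1+g$. It gives $|\mathbb E[g(Z)1_{Z\ge u}]|\le C/\sqrt{k+1}$ for all $u$. By duality, $\mathcal E_k\le C/\sqrt{k+1}$.

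### B.3 Proof of Theorem 2

Every halfspace is within $\mathcal E_k$ of the polynomials of degree at most $k$. A logistic policy is an average of halfspace indicators and constants, so the same holds for it. This proves the upper bound.

For the lower bound, fix $u$. By duality, choose $|g|\le1$ orthogonal to degree $k$ such that $\mathbb E[g(Z)1_{Z\ge u}]$ equals the degree-$k$ approximation error of $1_{Z\ge u}$. Write $g=\sum_{j>k}g_jH_j$ in normalized Hermite polynomials. Let $\beta$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $G_\beta(x)=g(\beta^\top x)$ and $\pi_\beta(x)=1\{\beta^\top x\ge u\}$.

Let $S'\subset L^1(\mu)$ have dimension at most $D$. Take an Auerbach basis $(e_l)$, so that $\|e_l\|_1=1$ and each coefficient of $f\in S'$ has modulus at most $\|f\|_1$. The set $B=\{\sum_l|e_l|\le Dd\}$ has measure at least $1-1/d$.

Let $f_\beta\in S'$ be a best approximation to $\pi_\beta$, and put $F_\beta=f_\beta1_B$. For large $d$, we have $\|F_\beta\|_1\le2$ and $\|F_\beta\|_\infty\le K:=2d^{k+2}$. Testing the error against $G_\beta1_B$ gives
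$$\|\pi_\beta-f_\beta\|_1\ge\mathbb E[g(Z)1_{Z\ge u}]-1/d-|\langle G_\beta,F_\beta\rangle|.\tag{5}$$
We show that the last term has mean $o(1)$, uniformly in $S'$. Split $g$ at degree $J=4k+8$.

**Degrees $k<j\le J$.** For $p=1+1/\log K$, we have $\|F_\beta\|_p\le2e$. By hypercontractivity, the degree-$j$ Hermite component of $F_\beta$ has $L^2$ norm at most $2e(\log K)^{j/2}$. As $\beta$ varies, these components lie in one space of dimension at most $D$. Let $P_j$ be the projection onto it.

The multilinear part of $H_j(\beta^\top x)$ is $\sqrt{j!}\sum_{|I|=j}\beta^Ix^I$. The remainder has squared norm at most $\binom j2/d$. The variables $\beta^I$ are orthogonal, so
$$\mathbb E_\beta\|P_jH_j(\beta^\top\cdot)\|_2^2\le2j!\,D/d^j+j^2/d.$$
Degree $j$ therefore contributes at most $C_k(\log d)^{j/2}(D/d^j+1/d)^{1/2}=o(1)$.

**Degrees above $J$.** Let $R_\beta$ be this part of $G_\beta$. Then $|\langle R_\beta,R_{\beta'}\rangle|\le|\beta^\top\beta'|^J$. Thus $\mathbb E[R_\beta\otimes R_\beta]$ has Hilbert–Schmidt norm, and hence operator norm, at most $C_kd^{-J/2}$. The $F_\beta$ lie in a space of dimension at most $D$ and satisfy $\|F_\beta\|_2^2\le2K$. It follows that
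$$\big(\mathbb E_\beta|\langle R_\beta,F_\beta\rangle|\big)^2\le C_kKDd^{-J/2}=O(1/d).$$

Average (5) over $\beta$, let $d\to\infty$, and take the supremum over $u$. The last assertion follows from the upper bound at $k(\varepsilon)$ and the limit at $k(\varepsilon)-1$. ∎

### B.4 Proof of Lemma 1

Let $\bar\eta$ be $\eta$ clipped to $[-8,8]$. Since $|r_\pi|\le8$, clipping does not increase $\rho(r_\pi-\eta)$. By (1) and the empirical form of (2),
$$\sup_\pi\big(\hat V^S(\pi)-V^{\rm CMC}(\pi)\big)\le\sup_{\pi\in\Pi,\ \eta\in S}(\hat{\mathbb E}_n-\mathbb E)[r_\pi-\rho(r_\pi-\bar\eta)].$$
The clipped functions form a bounded VC-subgraph class of dimension $O(D+1)$. Symmetrization, contraction and the VC bound show that the right side has mean at most $C\sqrt{(D+v)/n}$.

For each fixed $\pi$, (2) gives $\mathbb E\hat V^S(\pi)\ge V^S(\pi)$. Hence
$$\mathbb EV^{\rm CMC}(\hat\pi)\ge V^S(\pi)-C\sqrt{(D+v)/n},$$
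and Theorem 1 completes the proof. ∎

### B.5 Proof of Theorem 3

For part 1, put $k=\lceil\kappa\rceil-1$. Then $D+v=O(d^k)=o(n)$ and $e(S,\Pi_d)\le\mathcal E_k\le C/\sqrt\kappa$. Apply Lemma 1.

Part 2 needs two more lemmas.

**Lemma 3 (Low-degree smoothing).** Let $0<\epsilon<1/2$ and $p\ge4$. There are $\ell\le\exp(C_\epsilon\sqrt p)$ and real numbers $c_0=1,\ c_1=1-\epsilon,\ c_2,\dots,c_\ell$ such that
$$MF=\sum_{|I|\le\ell}c_{|I|}\hat F(I)\sigma^I$$
satisfies $\|MF\|_p\le(1+\epsilon)\|F\|_p$ for every $n$ and every function $F$ from $\{\pm1\}^n$ to a Euclidean space.

*Proof.* Put $\mathcal T_zF=\sum_Iz^{|I|}\hat F(I)\sigma^I$. Weissler (1979) proved that, for $p\ge3$, this operator is a contraction on complex $L^p(\{\pm1\}^n)$ whenever
$$(p-2)|\operatorname{Im}z|\le\sqrt{p-1}\,(1-|z|^2).$$
The interior of this region is the image under $\tanh$ of the strip $|\operatorname{Im}u|<\arcsin p^{-1/2}$. It contains $\Omega=\tanh\{|\operatorname{Im}u|<p^{-1/2}\}$.

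The map $\varphi(z)=\tanh(\frac\pi4\sqrt p\operatorname{artanh}z)$ sends $\Omega$ conformally onto the unit disc. It satisfies $\varphi(0)=0$, $\varphi'(0)\le\sqrt p$ and $1-\varphi(1-\epsilon)\ge\exp(-C_\epsilon\sqrt p)$.

Let $f(z)=f_0+f_1z+\sum_{j>\ell}f_jz^j$ be a polynomial with $|f|\le1$ on $\Omega$. Then $|f_0|\le1$ and $|f_1|\le\sqrt p$. The Schwarz lemma, applied to $(f-f_0-f_1z)\circ\varphi^{-1}$, gives
$$|f_0+(1-\epsilon)f_1|\le1+(2+\sqrt p)\varphi(1-\epsilon)^\ell.$$
For an $\ell$ of the stated size, this is at most $1+\epsilon$.

By Hahn–Banach and the Riesz representation theorem, there is a complex measure $\omega$ on $\bar\Omega$ of total variation at most $1+\epsilon$ such that
$$\int d\omega=1,\qquad\int z\,d\omega=1-\epsilon,\qquad\int z^jd\omega=0\quad(j>\ell).$$
For real-valued $F$, take $MF=\operatorname{Re}\int\mathcal T_zF\,d\omega$. For vector-valued $F$, apply the scalar bound to $\langle G,F\rangle$ and average its $p$-th power over a standard Gaussian vector $G$. ∎

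From now on, let $k=\lceil2\kappa\rceil$, and take $g$ and $\Delta$ from Lemma 2. Draw $\beta$ uniformly from the unit sphere, independently of the design $\mathcal D$, and put $z_i=\beta^\top X_i$.

**Lemma 4 (The hidden direction is invisible to low degrees).** Given $\beta$ and $\mathcal D$, let $\sigma_i'$ be independent signs with means $g(z_i)$. Fix $L=d^{o(1)}$ and a measurable $\phi:\mathbb R\to[-1,1]$. There are functions $\delta_0,\dots,\delta_n$ of the design, with $\max_i\mathbb E\delta_i^2\to0$, such that every $F:\{\pm1\}^n\to\mathbb R$ of degree at most $L$ satisfies
$$\big|\mathbb E[F(\sigma')|\mathcal D]-\hat F(\emptyset)\big|\le\delta_0\|F\|_2.$$
If $F$ does not involve coordinate $i$, then also
$$\big|\mathbb E[\phi(z_i)F(\sigma')|\mathcal D]-\mathbb E[\phi(Z)]\hat F(\emptyset)\big|\le\delta_i\|F\|_2.$$

*Proof.* By Cauchy–Schwarz, we can take
$$\delta_0^2=\sum_{1\le|I|\le L}\Big(\mathbb E_\beta\prod_{j\in I}g(z_j)\Big)^2.$$
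Let $\beta'$ be an independent copy of $\beta$. The Hermite expansion gives $|\mathbb E_Xg(\beta^\top X)g(\beta'^\top X)|\le|\beta^\top\beta'|^{k+1}$. Also $\mathbb E|\beta^\top\beta'|^r\le(r/d)^{r/2}$ for $r\ge2$. Therefore
$$\mathbb E\delta_0^2\le\sum_{j=1}^Ln^j\,\mathbb E|\beta^\top\beta'|^{j(k+1)}\le\sum_{j\ge1}\left[n\Big(\frac{L(k+1)}d\Big)^{(k+1)/2}\right]^j\to0.$$
For $\delta_i$, restrict to $i\notin I$ and insert the factor $\phi(z_i)$. The same bound applies. The empty set adds the term $(\mathbb E_\beta\phi(z_i)-\mathbb E\phi(Z))^2$, whose mean is at most $\mathbb E|\beta^\top\beta'|\le d^{-1/2}$. ∎

**Step 1: the distribution.** Put
$$s=\frac1{50},\quad\alpha=\frac{(1-a)s}2,\quad\gamma=\frac{a\alpha}{4b},\quad q=\mathbb P(0\le Z\le\Delta),\quad\zeta=\frac{\tau a\alpha q}8.$$
Note that $\Delta/3\le q\le0.4\Delta$. Define
$$\nu=1_{[0,\Delta]}+q1_{(\Delta,\infty)},\qquad h=\alpha q1_{(-\infty,0)}-\gamma1_{[-\Delta,0)}.$$
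Each unit receives an independent type and an independent fair sign $\sigma_i$. Its reward when $T_i=1$ is as follows.

| type | probability | reward $Y_i$ |
|---|---|---|
| low | $\tau/2$ | $-3+4\alpha(1-q)+4h(z_i)$ |
| noisy | $\tau$ | $1+s(1-\nu(z_i))\sigma_i$ |
| constant | $1-3\tau/2$ | $1$ |

For each $\beta$, this distribution is in $\mathcal P_\mu$. As a function of $z=\beta^\top x$, (3) equals
$$m=\alpha(\nu-q)+h=\alpha(1-q)1_{[0,\Delta]}-\gamma1_{[-\Delta,0)}.$$
Thus $\pi_\beta=1\{z\ge0\}$ is optimal. We claim that for $\pi\in\Pi_d$ and $0<u\le1/4$,
$$\mathrm{Reg}(\pi)\le u\gamma q\quad\Longrightarrow\quad\|\pi-\pi_\beta\|_1\le2u\Delta.\tag{6}$$

To prove this, let $\bar\pi(z)=\mathbb E[\pi(X)|\beta^\top X=z]$ and $f(z)=|\bar\pi(z)-1_{z\ge0}|$. The function $\bar\pi$ is monotone. Both $\bar\pi$ and $1-\bar\pi$ are log-concave by Prékopa's theorem.

The hypothesis gives $\mathbb E[f(Z)1_{|Z|\le\Delta}]\le uq$. A nonincreasing $\bar\pi$ would make this expectation at least $q$. So $\bar\pi$ is nondecreasing, and $f(\pm\Delta)\le u$. Log-concavity now gives $f(z)\le u\,3^{-(|z|-\Delta)/(2\Delta)}$ for $|z|\ge\Delta$. Integrating proves (6), since $\|\pi-\pi_\beta\|_1=\mathbb Ef(Z)$.

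**Step 2: good designs.** Fix a small $\epsilon>0$, to be chosen in Step 6 independently of $d$. Apply Lemma 3 with $p=4\lceil(\log d)^{7/4}\rceil$. Then $L=\ell p=d^{o(1)}$. Apply Lemma 4 to
$$\phi_1=1_{[0,\infty)},\qquad\phi_2=\phi_1g,\qquad\phi_3=\phi_1(1-\nu)(1-|g|),$$
and let $\delta_i$ be the largest of the three resulting errors.

With probability tending to one, the design satisfies the following conditions.

- We have $\delta_0\le1$ and $n^{-1}\sum_i\delta_i=o(1)$.
- The empirical means of $|\pi-\pi'|$ and $T\pi$ are within $o(1)$ of their expectations, uniformly over $\pi,\pi'\in\Pi_d$.

The second condition follows from the VC bound and $d/n\to0$. Fix such a design and a listed set $\mathcal W$. All further expectations are conditional on the design, and all error terms are uniform in $\mathcal W$.

**Step 3: the value of the coin flip.** Let $Y^0$ be the reward vector obtained by setting $h=\nu=0$ in the table. It does not depend on $\beta$. Put $F_0=\mathbb E\Phi(Y^0)$.

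The average of $\Phi$ over a fair sign is an even concave function of that sign's coefficient. Reducing the noise from $s$ to $s(1-\nu(z_i))$ therefore cannot decrease the mean of $\Phi$. Adding $4h(z_i)$ to the low rewards then changes $\Phi$ by at least
$$\frac8n\sum_{i\text{ low}}T_i\big(a\alpha q1_{z_i<0}-b\gamma1_{-\Delta\le z_i<0}\big).$$
This quantity has mean $2\tau(a\alpha q/2-b\gamma q)+o(1)=4\zeta+o(1)$. By homogeneity,
$$\mathbb E\hat V^{\mathcal W}(1/2)\ge F_0/2+2\zeta-o(1).\tag{7}$$

**Step 4: feasible weights against the optimal policy.** Condition also on the types. Let $w(\sigma)\in\mathcal W$ attain $\Phi(Y^0)$, chosen to depend only on the signs of treated noisy units. Put $\tilde w=Mw$.

Independently for each unit, let $\sigma_i'=\operatorname{sign}g(z_i)$ with probability $|g(z_i)|$, and let $\sigma_i'=\sigma_i$ otherwise. Given $\beta$,
$$\mathbb E\sigma_i'=g(z_i),\qquad\mathbb E[\sigma_i\sigma_i']=1-|g(z_i)|.$$
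We show that $\tilde w(\sigma')$ is nearly feasible.

Each constraint of $\mathcal W$ has the form $\|A(w)\|_2\le\lambda$ with $A$ affine. This includes the box constraints $|w_i-(a+b)/2|\le(b-a)/2$. Since $M$ preserves constants, $A(\tilde w)=M(A(w))$. By Lemma 3, the polynomial $\|A(\tilde w)\|_2^{p/2}$ has degree at most $L$ and $L^2$ norm at most $((1+\epsilon)\lambda)^{p/2}$. Lemma 4 and Markov's inequality give
$$\mathbb P\big(\|A(\tilde w(\sigma'))\|_2>(1+\epsilon)^2\lambda\big)\le2(1+\epsilon)^{-p/2}.$$
If $\lambda=0$, the constraint holds identically.

There are $n+R$ constraints, and $(n+R)(1+\epsilon)^{-p/2}\to0$. With probability $1-o(1)$, all of them hold up to the factor $(1+\epsilon)^2$. On this event,
$$\mathbf 1+\frac{\tilde w(\sigma')-\mathbf 1}{1+C\epsilon}\in\mathcal W,$$
because $a<1<b$, and this vector is within $C'\epsilon$ of $\tilde w(\sigma')$ in each coordinate.

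Lemma 4 also gives $\mathbb E\tilde w_i(\sigma')^2\le2\|\tilde w_i\|_4^2\le C$. By Cauchy–Schwarz, the complementary event contributes $o(1)$. Hence
$$\mathbb E\hat V^{\mathcal W}(\pi_\beta)\le\frac2n\sum_iT_i\,\mathbb E[\phi_1(z_i)Y_i\tilde w_i(\sigma')]+C\epsilon+o(1).\tag{8}$$

**Step 5: the value of the optimal policy.** For a treated unit, put
$$U_i=\mathbb E_\sigma Y_i^0,\qquad\bar w_i=\mathbb E_\sigma w_i,\qquad B_i=-\mathbb E_\sigma[\sigma_iw_i].$$
If the unit is not noisy, then $B_i=0$. If it is noisy, then $U_i=1$ and $B_i\ge0$. Indeed, adding the two optimality inequalities for $\sigma_i=\pm1$ shows that raising a reward cannot raise its weight. In either case,
$$\mathbb E_\sigma[w_iY_i^0]=\bar w_iU_i-sB_i.\tag{9}$$

Write $\tilde w_i(\sigma)=G_i(\sigma)+\sigma_iG_i'(\sigma)$, where neither $G_i$ nor $G_i'$ involves coordinate $i$. Their constant coefficients are $\bar w_i$ and $-(1-\epsilon)B_i$, and their $L^2$ norms are at most $2b$. Recall that $h$ vanishes on $[0,\infty)$. Integrating out $(\sigma_i,\sigma_i')$ and applying Lemma 4 gives
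$$\mathbb E[\phi_1(z_i)Y_i\tilde w_i(\sigma')]\le\tfrac12\bar w_iU_i-(1-\epsilon)B_i\,\mathbb E[\phi_2(Z)+s\phi_3(Z)]+C\delta_i.$$
By Lemma 2 and $\mathbb E\nu(Z)\le\Delta$,
$$\mathbb E[\phi_2(Z)+s\phi_3(Z)]\ge\frac\Delta{16}+s\Big(\frac12-3\Delta\Big)\ge\frac s2.$$
Substitute these bounds into (8), use (9), and average over the types. We obtain
$$\mathbb E\hat V^{\mathcal W}(\pi_\beta)\le F_0/2+C\epsilon+o(1).\tag{10}$$

**Step 6: concentration.** Choose $\epsilon$ so that $C\epsilon\le\zeta/2$ in (10). By (7) and (10), the difference $H=\hat V^{\mathcal W}(1/2)-\hat V^{\mathcal W}(\pi_\beta)$ has mean at least $3\zeta/2-o(1)$.

Given $\beta$, one unit's type and sign change $H$ by at most $C/n$. McDiarmid's inequality concentrates $H$ around $\bar H(\beta)=\mathbb E[H|\beta]$.

The dependence on $\beta$ is only through the position of each $z_i$ relative to $-\Delta$, $0$ and $\Delta$. Two Gaussian halfspaces with unit normals $\beta,\beta'$ and a common threshold differ on a set of measure $O(\|\beta-\beta'\|_2)$. Step 2 therefore gives
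$$|\bar H(\beta)-\bar H(\beta')|\le C\|\beta-\beta'\|_2+o(1).$$
Lévy's isoperimetric inequality concentrates the bounded function $\bar H$ around its median, and hence its mean. Thus $\mathbb P(H<\zeta)\le e^{-c'd}$ for large $d$, where $c'>0$ depends on $\Gamma$ and $\kappa$.

By a union bound, $H\ge\zeta$ for all listed sets with probability $1-o(1)$. On this event, $\hat V^{\mathcal W}(\pi)\ge\hat V^{\mathcal W}(1/2)$ implies $8b\,\hat{\mathbb E}_n|\pi-\pi_\beta|\ge\zeta$. For large $d$, Step 2 then gives $\|\pi-\pi_\beta\|_1>\zeta/(10b)$.

Apply (6) with $u=\zeta/(20b\Delta)$. It gives $\mathrm{Reg}(\pi)>u\gamma q\ge c/\sqrt\kappa$, where $c$ depends only on $\Gamma$. The failure probability tends to zero on average over $\beta$, so it does so along some deterministic sequence of directions. ∎

### B.6 Proof of Theorem 4

For part 1, Haussler (1995) gives an $\varepsilon$-cover of $\Pi$ in $L^1(\mu)$ with at most $C_v\varepsilon^{-v}$ elements. Let $S$ be the span of their functions $\eta_\pi$. Apply Lemma 1 with $\varepsilon=n^{-1/(v+2)}$.

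For part 2, put $\theta=n^{-1/(v-4)}$ and $N=\lceil n\theta^{-3/2}\rceil$. Let $\mu$ be uniform on $10n^2$ points. Draw independent sets $A_1,\dots,A_N$, each containing every point independently with probability $\theta$. Take $\Pi=\{0,1,1_{A_1},\dots,1_{A_N}\}$.

**Step 1: the distributions.** Put
$$\alpha=\frac{\tau(b-1)}8,\qquad\xi=\frac{b-1}{2b},\qquad c_0=\frac{a\xi\tau}9.$$
Let $Y_i^\circ$ equal $-3+4\alpha$ with probability $\tau/2$, and $1$ otherwise. Let $B_i$ be independent Bernoulli variables with mean $1-\tau/2$, and put $Y_i'=B_iY_i^\circ+(1-B_i)\xi$.

Under $P_A$, a treated unit receives $Y_i^\circ$ if $X_i\in A$, and $Y_i'$ otherwise. Then $P_A\in\mathcal P_\mu$. By (3), $m=\alpha$ on $A$, while off $A$,
$$m=(1-\tau/2)\alpha-\tau(b-1)/4\le-\alpha.$$
For $A=A_j$, it follows that $\mathrm{Reg}(\pi)\ge\alpha\|\pi-1_A\|_1$.

**Step 2: properties of the class.** Call a design *regular* if its contexts are distinct and at least $n/3$ units are treated. Identify $S$ with its space of evaluation vectors in $\mathbb R^n$, and write $\Phi_S$ for (4). With products taken coordinatewise, put
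$$f_S(A)=\mathbb E\Phi_S(1_AY^\circ),\qquad F_S=\mathbb E\Phi_S(BY^\circ).$$
With probability tending to one, the class has the following three properties.

*(a) Its VC dimension is at most $v$.* If $v+1$ points are shattered, all their subsets of sizes $v-1$ and $v-2$ are traces of distinct sets $A_j$. This has probability at most
$$(10n^2)^{v+1}(N\theta^{v-1})^{\binom{v+1}2}(N\theta^{v-2})^{\binom{v+1}3}\le C_v\theta^{(v+1)(v^2-16v+96)/12}\to0.$$

*(b) Every $\mu(A_j)$ is at most $2\theta$, and distinct policies are at distance at least $\theta/2$.* This follows from Chernoff's inequality and a union bound.

*(c) For every regular design and every $S$ with $F_S\le-c_0$, at least $0.9N$ indices satisfy $f_S(A_j)\le-c_0\theta/2$.*

To prove (c), first fix the design and $S$. For a random set $A$, the vector $1_A$ has the law of $BB'$, where $B'$ has independent Bernoulli entries with mean $\theta/(1-\tau/2)$. Jensen's inequality in $B'$ and homogeneity give
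$$\mathbb E_Af_S(A)\le\frac\theta{1-\tau/2}F_S\le-c_0\theta.$$
The Doob martingale of $f_S(A)$ has increments bounded by $C/n$ and total conditional variance at most $C\theta/n$. Freedman's inequality gives $\mathbb P(f_S(A)>-3c_0\theta/4)\le e^{-c\theta n}$. The probability that this occurs for at least $N/10$ indices is at most
$$2^Ne^{-c\theta nN/10}\le\exp(-c'n^2\theta^{-1/2}).$$

It remains to make this uniform. For bounded rewards, an optimal $\eta$ in the empirical form of (2) has $\sum_i|\eta_i|\le Cn$. If the projections onto two subspaces differ by at most $n^{-2}$ in operator norm, their values therefore differ by $O(n^{-3/2})=o(\theta)$. For each design, the subspaces with $F_S\le-c_0$ have such a net of size $\exp(Cn^2\log n)$. There are $\exp(O(n\log n))$ designs, and $\theta^{-1/2}/\log n\to\infty$. A union bound proves (c).

**Step 3: every rank fails.** Fix a class with these properties. Choose $A$ uniformly among the $A_j$ and sample from $P_A$. The design is independent of $A$ and is regular with probability at least $0.95-o(1)$. With probability $1-o(1)$, at most $3\theta n$ contexts fall in $A$.

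The values $\Phi_S$ increase along the chain of spaces. Let $S_-$ be its largest member with $F_S\le-c_0$, and let $S_+$ be its smallest member with $F_S>-c_0$. If either does not exist, omit the corresponding case.

*Spaces contained in $S_-$.* By (c), $f_{S_-}(A)\le-c_0\theta/2$ with conditional probability at least $0.9$. Given the design and $A$, the Efron–Stein inequality bounds the variance of $\Phi_{S_-}(1_AY^\circ)$ by $C\theta/n=o(\theta^2)$. Outside a further event of probability $o(1)$, all these spaces satisfy
$$\hat V^S(1_A)<0=\hat V^S(0).$$

*Spaces containing $S_+$.* Since all weights are at least $a$,
$$\mathbb E\Phi_{S_+}(Y')\ge F_{S_+}+a\xi\tau/3>2c_0.$$
The variance is $O(1/n)$. On treated units, the observed rewards differ from $Y'$ in at most $3\theta n$ coordinates, by at most $4$ each. With probability $1-o(1)$, all these spaces therefore satisfy
$$\hat V^S(1)\ge c_0-24b\theta>6\theta\ge\hat V^S(1_A).$$
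The last inequality uses the feasible weights $w=\mathbf 1$.

With probability at least $0.85-o(1)$, no space in the chain has $1_A$ as a maximizer. By Step 1 and (b), every maximizer then has regret at least $\alpha\theta/2$. Some fixed $A_j$ attains at least the average probability. ∎

## References

- Alon, N., Moran, S. and Yehudayoff, A. (2016). Sign rank versus VC dimension. *COLT*.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Ben-David, S., Eiron, N. and Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3.
- Diakonikolas, I., Kane, D. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.
- Diakonikolas, I., Kane, D., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
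- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.
- Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Relat. Fields* 178.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Hess, K., Frauen, D., Melnychuk, V. and Feuerriegel, S. (2025). Efficient and sharp off-policy learning under unobserved confounding. arXiv:2502.13022.
- Hopkins, S., Kothari, P., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. *FOCS*.
- Ishikawa, K., He, N. and Kanamori, T. (2023). A convex framework for confounding robust inference. arXiv:2309.12450.
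- Jin, Z., Xu, G., Zheng, X. and Zhou, Y. (2025). Policy learning under unobserved confounding: A robust and efficient approach. arXiv:2507.20550.
- Kallus, N. and Zhou, A. (2021). Minimax-optimal policy learning under unobserved confounding. *Management Science* 67.
- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- *Learning a hidden index beyond input-aware feature spans* (2026). arXiv:2612.25634.
- Malykhin, Y. (2022). Widths and rigidity. arXiv:2205.03453.
- Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119.
- Siegel, J. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. arXiv:2101.12365.
- Sinai, A. (2026). Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170.
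- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.
- Weissler, F. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32.
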